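# Segmentation of highly overdispersed counts: the minimax Kullback–Leibler risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent negative binomial counts with known dispersion parameter $\phi<1$, and we estimate their piecewise constant mean under the Kullback–Leibler loss of the model. There are at most $D\ge3$ segments, each of length at least $\ell\le\sqrt{n/D}$, and the means lie in $[0,\phi M]$ with $M\ge2$. When $\phi\ell\ge1$, the minimax risk is of order $D\log(nM/D)$. When $\phi\ell<1$, it is of order $H\log(1+n/H)+n\log(1+H/n)$, where $H=DM^{1-\phi\ell}$. For $\ell=1$ we find the exact constant as $D,M\to\infty$, and we show that three segments are asymptotically as hard as $n$ when $\log M/\log n\to\infty$. Without a bound on the means the minimax risk is infinite, but there is a finite minimax rate in probability. For $\phi\ell<1$ it is given by the same formula with $H=D^{1/(\phi\ell)}$.

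## Introduction

Let $Y_1,\dots,Y_n$ be independent counts with
$$Y_t\sim\mathcal{NB}(p_t,\phi),\qquad 1\le t\le n,$$
where $\phi$ is known and $p_t$ is constant on each segment of an unknown partition. Cleynen and Lebarbier [7] use this model for RNA-seq data, in which expressed genes alternate with regions of null signal. Such data are strongly overdispersed: the companion paper [6] reports $\phi=0.3$ as a typical value. We study the range $0<\phi<1$.

The target in [7] is the Kullback–Leibler risk. The theorem stated there for the penalized likelihood estimator bounds the smaller Hellinger risk, because the Kullback–Leibler loss may be infinite. It assumes that the $p_t$ are bounded below and that the segments are built from cells of length at least $\Gamma\log^2n$. This suggests a question about the model itself. What is the best possible Kullback–Leibler risk, and how does it depend on the bound on the rates and on the minimal length?

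Earlier results do not decide this. Those of [4, 5, 8] concern Hellinger-type losses. Kullback–Leibler bounds in exponential families were obtained by Rigollet [13] and by Abramovich and Grinshtein [1], for variances bounded above and below. In [1], the upper bound is multiplied by the ratio of the extreme variances and the lower bound is divided by it. In our setting this ratio is at least of order the square of the largest mean, and it is infinite when null regions are allowed. The closest sharp result is due to Yano, Kaneko and Komaki [14]. For a Poisson vector with $k=o(n)$ nonzero means, they show that the minimax risk is equivalent to $e^{-1}k\log(n/k)$, with no bound on the means. Mourtada [12] explains a similar logarithm for discrete distributions by the mass of the unobserved symbols.

We show that the answer for $\phi<1$ is different, and we determine it up to constants that depend only on $\phi$. A segment of length $\ell$ with mean $\phi M$ produces no read at all with probability about $M^{-\phi\ell}$. Its expected unobserved mass is therefore of order $M^{1-\phi\ell}$, whereas the Poisson counterpart $\lambda e^{-\lambda}$ is bounded. If $\phi\ell<1$, every estimator must raise its estimates along the whole sequence to guard against such segments. The usual rate $D\log(n/D)$ then holds with the number of segments $D$ replaced by $DM^{1-\phi\ell}$, until this quantity reaches $n$. The effect is not confined to rare events. With unbounded means and $\phi\ell<1$, the minimax median loss follows the same rule, with $D^{1/(\phi\ell)}$ in place of $D$.

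Our estimator uses two known ideas. The first is the fixed-share update of Herbster and Warmuth [10], analysed on one interval at a time as in [2]. The second is the classical expression of the Kullback–Leibler divergence through hazard rates (see [9] for the Fisher information analogue). It turns a coding bound into an estimation bound, in the spirit of [3, 11]. The versions that we need are proved below.

Section 1 gives the framework, the main results and the estimator. Section 2 establishes three intermediate bounds, and Section 3 draws consequences for the setting of [7]. The theorems are proved in Section 4, from propositions whose proofs are in the Appendices (Section 5).

## 1. Estimation procedure

### 1.1 Model and risks

The law $\mathcal{NB}(p,\phi)$ gives mass $\binom{y+\phi-1}{y}p^\phi(1-p)^y$ to $y\in\mathbb N$. We use the parameter $\theta=(1-p)/p\in[0,\infty)$, so that the mean is $\phi\theta$. The Kullback–Leibler divergence between the laws with parameter vectors $\theta$ and $\eta$ is $K(\theta,\eta)=\phi\sum_td(\theta_t,\eta_t)$, where
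$$d(\theta,\eta)=\log(1+\eta)+\theta\log(1+1/\eta)-g(\theta),\qquad g(\theta)=\log(1+\theta)+\theta\log(1+1/\theta),$$
with $0\cdot\infty=0$. We write $G_\theta$ for the geometric law with mean $\theta$. Its entropy is $g(\theta)$.

**Definition 1.1.** The class $\Theta(D,\ell,M)$ consists of the vectors in $[0,M]^n$ that are constant on the segments of a partition of $\{1,\dots,n\}$ into at most $D$ intervals, each of length at least $\ell$. We write $M=\infty$ when there is no upper bound.

The bound $\theta_t\le M$ means $p_t\ge1/(1+M)$. The change-points need not lie on a grid. An estimator is any function of the data with values in $[0,\infty)^n$. It thus specifies a negative binomial law at each position, but it need not be piecewise constant. For $0<\delta<1$, set
$$\mathcal R=\inf_{\hat\theta}\sup_{\theta\in\Theta(D,\ell,M)}\mathbf E\,K(\theta,\hat\theta),$$
$$\mathcal Q_\delta=\inf\Big\{q:\ \text{some }\hat\theta\text{ satisfies }\sup_{\theta\in\Theta(D,\ell,\infty)}\mathbf P\big(K(\theta,\hat\theta)>q\big)\le\delta\Big\}.$$

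The rates are expressed through $a=\min(1,\phi\ell)$ and
$$\Psi(N,H)=N\log\Big(1+\frac HN\Big)+H\log\Big(1+\frac NH\Big)=\min_{x>0}\Big\{N\log(1+x)+H\log\Big(1+\frac1x\Big)\Big\}.$$
The minimum is reached at $x=H/N$, and $\Psi(N,H)=Ng(H/N)$. The function $\Psi$ is symmetric, increasing and homogeneous of degree one. Hence constant factors in its arguments change it by at most a constant factor. For $H\le N$ we have $\Psi(N,H)\asymp H\log(eN/H)$.

Throughout, $\phi\in(0,1)$ is fixed. The constants $c,C>0$ and those implied by $\asymp$ depend only on $\phi$, and also on $\delta$ when $\mathcal Q_\delta$ is concerned.

### 1.2 Main results

**Theorem 1.2.** If $D\ge3$, $D\ell^2\le n$ and $2\le M<\infty$, then
$$\mathcal R\asymp\Psi(n,DM^{1-a})+D\log M .$$
Equivalently, $\mathcal R\asymp\Psi(n,DM^{1-\phi\ell})$ if $\phi\ell<1$, and $\mathcal R\asymp D\log(nM/D)$ if $\phi\ell\ge1$.

In particular, the risk is infinite for unbounded means, even with long segments. When there is no constraint on the lengths, we also obtain the constant.

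**Theorem 1.3.** Let $\ell=1$ and $3\le D\le n$.

1. If $D\to\infty$ and $M\to\infty$, then, uniformly in $n\geq D$,
$$\mathcal R\sim\phi\,\Psi\big(n,\tfrac12DM^{1-\phi}\big).$$
2. If $\log M/\log n\to\infty$, then, uniformly in $D$,
$$\mathcal R\sim\phi(1-\phi)\,n\log M .$$

The second formula is the same for $D=3$ and for $D=n$. In that regime, knowing that there are only two change-points brings no first-order gain.

The last theorem assumes no bound on the means.

**Theorem 1.4.** Let $0<\delta<1$. There is $n_0(\delta)$ such that, if $n\ge n_0(\delta)$, $D\ge3$ and $D\ell^2\le n$, then
$$\mathcal Q_\delta\asymp\Psi(n,D^{1/a})+D\log D .$$
Equivalently, $\mathcal Q_\delta\asymp\Psi(n,D^{1/(\phi\ell)})$ if $\phi\ell<1$, and $\mathcal Q_\delta\asymp D\log n$ if $\phi\ell\ge1$.

The equivalent forms in Theorems 1.2 and 1.4 follow from $\Psi(n,H)\ge\Psi(D,H)\ge D\log(H/D)$ and $\Psi(n,D)\asymp D\log(en/D)$.

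### 1.3 The estimator

Let $r=\lceil1/\phi\rceil$, so that $r\ge2$ and $1\le r\phi<2$. Replacing $\ell$ by $\min(\ell,r)$ enlarges the class and leaves $a$ unchanged. For all upper bounds we therefore assume $\ell\le r$.

Cut the positions into consecutive blocks $B_1,B_2,\dots$ of length $r$, the last one being possibly incomplete. Let $Z_j$ be the total count in $B_j$, and put $L_j(p)=p^{r\phi}(1-p)^{Z_j}$. Fix $0<w\le1/2$ and $x\ge w$. Let $\pi_{-1}$ and $\pi_0$ be uniform on $(0,1)$, and for each complete block set
$$\pi_j(dp)=(1-w)\frac{L_j(p)\,\pi_{j-1}(dp)}{\int L_j\,d\pi_{j-1}}+w\,(Z_j+1)(1-p)^{Z_j}\,dp. \tag{1}$$
The second term allows for a change-point. It is scaled by the last block, so it requires no bound on the means.

For $t\in B_j$ and $y\in\mathbb N$, define
$$Q_t(y)=\int p(1-p)^y\,\pi_{j-2}(dp),\qquad T_t^x(y)=\frac{x+\sum_{z>y}Q_t(z)}{Q_t(y)} .$$
Let $Y_t^{(i)}=\max\{Y_u:|u-t|<i\}$. The estimator is
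$$\hat\theta_t=\max\big\{T_t^w(Y_t^{(r)}),\ T_t^x(Y_t^{(\ell)})\big\}. \tag{2}$$
By construction, $Q_t$ is independent of the counts $Y_u$ with $|u-t|<r$. The parameter $x$ is the allowance made at each position for unobserved segments.

## 2. Intermediate bounds

### 2.1 Lower tail of a local maximum

**Lemma 2.1.** Let $X_1,\dots,X_i$ be independent with law $\mathcal{NB}(p,\phi)$, where $p=1/(1+\theta)$. Let $X^*$ be their maximum, $G\sim G_\theta$ and $a_i=\min(1,i\phi)$. Let $f\ge0$ be nonincreasing on $\mathbb N$. Then:

1. $X_1$ is stochastically smaller than $G$;
2. $\mathbf P(1+X^*\le u)\le(epu)^{a_i}$ for all $u>0$;
3. $\mathbf Ef(X^*)\le e\,p^{a_i}\sum_yf(y)$, and the factor $e$ can be dropped if $i=1$;
4. $\mathbf Ef(X^*)\le4\,\mathbf Ef(G)$ if $i=r$.

*Proof.* The variable $G$ has the law of $X_1$ plus an independent $\mathcal{NB}(p,1-\phi)$ variable, which gives 1. Next,
$$\mathbf P(X_1\le y)\le p^\phi\sum_{z\le y}\binom{z+\phi-1}{z}=p^\phi\prod_{k=1}^y\Big(1+\frac\phi k\Big)\le p^\phi\min\big\{y+1,\,(e(y+1))^\phi\big\}.$$
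Raising this to the power $i$ gives 2, since 2 is trivial when $epu\ge1$.

For 3 and 4 it suffices to treat $f=\mathbf 1_{[0,y]}$, by taking positive combinations and limits. Then 3 follows from 2, or from the display if $i=1$. For 4, put $u=p(y+1)$ and use
$$\min(1,eu)\le4(1-e^{-u})\le4\,\mathbf P(G\le y).\qquad\square$$

### 2.2 From a mixture to an estimate

**Lemma 2.2.** Let $Q(y)=\int p(1-p)^y\pi(dp)$, where $\pi$ is a probability on $(0,1)$. Let $\bar Q(y)=\sum_{z\ge y}Q(z)$, and let $T(y)=(x+\bar Q(y+1))/Q(y)$ with $x>0$. Then $T$ is nondecreasing, $1+T(y)\le(1+x)/Q(y)$, and
$$\sum_y\log\Big(1+\frac1{T(y)}\Big)=\log\Big(1+\frac1x\Big). \tag{3}$$
Moreover, for all $\theta\ge0$ and $G\sim G_\theta$,
$$\mathbf E\,d(\theta,T(G))=\mathrm{KL}(G_\theta\|Q)+\log(1+x). \tag{4}$$

*Proof.* We have $1+T(y)=x/Q(y)+\bar Q(y)/Q(y)$, which is at most $(1+x)/Q(y)$. The first term increases with $y$. The second is the mean of $1/p$ under the probability proportional to $p(1-p)^y\pi(dp)$. Passing from $y$ to $y+1$ reweights this probability by $1-p$. Since $1-p$ and $1/p$ are both decreasing in $p$, the mean cannot decrease.

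Put $F(y)=\log(x+\bar Q(y))$, a bounded function. Then
$$\log(1+1/T(y))=F(y)-F(y+1),\qquad\log(1+T(y))=F(y)-\log Q(y).$$
The first identity gives (3). Since $\theta\,\mathbf P(G=y)=\mathbf P(G>y)$, it also gives
$$\theta\,\mathbf E\log(1+1/T(G))=F(0)-\mathbf EF(G).$$
Therefore $\mathbf E\,d(\theta,T(G))=\log(1+x)-\mathbf E\log Q(G)-g(\theta)$, which is (4). $\square$

The terms of the sum (3) are nonincreasing, so
$$\log\Big(1+\frac1{T(y)}\Big)\le\frac{\log(1+1/x)}{1+y}. \tag{5}$$

### 2.3 Control of the mixtures

Fix $\theta\in\Theta(D,\ell,\infty)$, with $D\le n$, and a corresponding partition. Call $t\in B_j$ *interior* if $B_{j-2},\dots,B_{j+1}$ are complete blocks contained in a single segment. Call the other positions *marginal*. Each segment has at most $5r$ marginal positions, so there are at most $5rD$ in all. Put
$$\Lambda=D\log(1/w)+nw .$$

**Lemma 2.3.** We have $\displaystyle\sum_{t\text{ interior}}\mathbf E\,\mathrm{KL}(G_{\theta_t}\|Q_t)\le C\Lambda$.

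*Proof.* Consider a segment whose complete blocks are $B_i,\dots,B_{i+q}$, with $q\ge1$. Let $\theta_0=(1-p_0)/p_0$ be its parameter, and let $Q^{(j)}$ be the mixture of geometric laws under $\pi_j$.

A variable with law $\mathcal{NB}(p,r\phi)$ is the sum of a geometric variable and an independent $\mathcal{NB}(p,r\phi-1)$ variable. The law of the first summand given the sum does not depend on $p$. The data processing inequality thus gives, for $i\le j<i+q$,
$$\mathbf E\,\mathrm{KL}(G_{\theta_0}\|Q^{(j)})\le\mathbf E\log\frac{L_{j+1}(p_0)}{\int L_{j+1}\,d\pi_j}.$$
In (1), keep only the second term at step $i$ and only the first term at later steps. This yields
$$\prod_{j=i}^{i+q-1}\int L_{j+1}\,d\pi_j\ \ge\ w(1-w)^q(Z_i+1)\int_0^{p_0}p^{qr\phi}(1-p)^{Z_i+\dots+Z_{i+q}}\,dp .$$
Bounding $1-p$ below by $1-p_0$, we see that the right side is at least
$$\frac{w(1-w)^q}{1+2q}\,(Z_i+1)\,p_0\,(1-p_0)^{Z_i}\prod_{j=i+1}^{i+q}L_j(p_0).$$

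The variable $Z_i$ is stochastically larger than a $G_{\theta_0}$ variable. Hence $\mathbf P(p_0(Z_i+1)\le u)\le u$ for all $u>0$, and so $-\mathbf E\log(p_0(Z_i+1))\le1$. Also
$$-\mathbf E\,Z_i\log(1-p_0)=r\phi\,\theta_0\log(1+1/\theta_0)\le2.$$
It follows that
$$\sum_{j=i}^{i+q-1}\mathbf E\,\mathrm{KL}(G_{\theta_0}\|Q^{(j)})\le\log(1/w)+2wq+\log(1+2q)+3 .$$

We sum this over the segments, using $\sum2q\le n$ and the concavity of the logarithm. The total is at most $\Lambda+D\log(1+n/D)+3D$. This is at most $C\Lambda$, since $D\log2\le\Lambda$ and $D\log(n/D)\le\Lambda$. Finally, each $Q^{(j)}$ is used at no more than $r$ positions. $\square$

## 3. Application to the RNA-seq setting

**The minimal length.** For $\phi=0.3$, the minimal lengths $\ell=1,2,3$ give the factors $M^{0.7}$, $M^{0.4}$ and $M^{0.1}$ in Theorem 1.2. From $\ell=4$ on, the dependence on $M$ is logarithmic, and further increases of $\ell$ up to $\sqrt{n/D}$ do not change the order of the risk. In the yeast example of [6, 7], $n=230\,218$ and $D=103$. With $\phi=0.3$, the quantity $D^{1/\phi}\approx5\cdot10^6$ exceeds $n$. This only locates the regime: our bounds are worst-case bounds and say nothing about that particular data set.

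**The choice of the loss.** Replacing the Hellinger risk by the Kullback–Leibler risk in an oracle inequality is impossible for every estimator, unless the constants depend on the rates or are very large.

**Corollary 3.1.** Let $n\ge3$. Let $\mathcal M_n$ be the set of partitions built on a partition $m_f$ whose cells have length at most $L$. Let $\bar\theta_m$ be the Kullback–Leibler projection of $\theta$ on the vectors that are constant on the segments of $m$. Suppose that an estimator satisfies
$$\mathbf E\,K(\theta,\hat\theta)\le C_1\inf_{m\in\mathcal M_n}\{K(\theta,\bar\theta_m)+\mathrm{pen}(m)\}+C_2\qquad\text{for all }\theta\in[0,\infty)^n,$$
where $C_1$, $C_2$ and $\mathrm{pen}$ are finite and do not depend on $\theta$. Then $C_1(L-1)\ge(1-\phi)n$.

*Proof.* The lower bound in Theorem 1.3(2) is proved with vectors that have at most one nonzero coordinate, equal to $M$. For such vectors $K(\theta,\bar\theta_{m_f})\le\phi(L-1)\log(1+M)$. Let $M\to\infty$ with $n$ fixed. $\square$

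**Tuning.** The choice $w=x=1/n$ gives $\hat\theta_t=T_t^{1/n}(Y_t^{(r)})$, which does not depend on $D$, $\ell$ or $M$. By (7) below, its risk is at most $CD(M^{1-a}\log n+\log M)$. It therefore attains the rate of Theorem 1.2 whenever $DM^{1-a}\le n^{1-\gamma}$ for some $\gamma>0$, with a constant that also depends on $\gamma$.

## 4. Proofs of Theorems 1.2, 1.3 and 1.4

### 4.1 Upper bounds

Write $d=d^++d^-$, where $d^+(\theta,\eta)=d(\theta,\eta)\mathbf 1_{\eta>\theta}$. The function $d^+$ is nondecreasing in $\eta$ and $d^-$ is nonincreasing in $\eta$. From the definition of $d$,
$$d^+(\theta,\eta)\le\log^+\frac{1+\eta}{1+\theta},\qquad d^-(\theta,\eta)\le\theta\log(1+1/\eta). \tag{6}$$
The next two propositions concern the estimator (2).

**Proposition 4.1.** Let $\theta\in\Theta(D,\ell,\infty)$, with $n_I$ interior positions.

1. $\sum_{t\text{ interior}}\mathbf E\,d(\theta_t,\hat\theta_t)\le(2\ell-1)\,n_I\log(1+x)+C\Lambda$.
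2. For every $t$, $\mathbf E\,d^-(\theta_t,\hat\theta_t)\le e\,\theta_t^{1-a}\log(1+1/x)$. The factor $e$ can be dropped if $\ell=1$.
3. If all coordinates of $\theta$ are at most $M$, with $M\ge2$, then $\mathbf E\,d^+(\theta_t,\hat\theta_t)\le\log(1+x)+\log(1/w)+2\log(7M)$ for every $t$.

**Proposition 4.2.** If $\ell=1$, $\theta\in\Theta(D,1,M)$ and $0<\varepsilon<1$, then
$$\sum_{t\text{ marginal}}\mathbf E\,d^-(\theta_t,\hat\theta_t)\le\Big(\frac{D+1}2+CD(\varepsilon^\phi+\varepsilon^{1-\phi})\Big)M^{1-\phi}\log\Big(1+\frac1x\Big)+\frac{C\Lambda}{\varepsilon^2}.$$

*Upper bound in Theorem 1.2.* Apply parts 2 and 3 of Proposition 4.1 to the marginal positions and part 1 to the others. This gives
$$\phi^{-1}\mathbf E\,K(\theta,\hat\theta)\le(2\ell-1)n\log(1+x)+5erDM^{1-a}\log(1+1/x)+C(\Lambda+D\log M). \tag{7}$$
Take $w=D/(2n)$, for which $\Lambda\le CD\log(en/D)\le C\Psi(n,D)$, and take $x=DM^{1-a}/n$.

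*Upper bounds in Theorem 1.3.* For $A\ge1$, (6) and $\log^+u\le u$ give
$$\mathbf E\,d^+\big(\theta_t,A(1+Y_t)\big)\le\log(2A)+1. \tag{8}$$
Moreover,
$$\mathbf E\frac1{1+Y_t}\le p_t^\phi\sum_y\binom{y+\phi-1}{y}\frac1{1+y}=p_t^\phi\int_0^1(1-z)^{-\phi}dz=\frac{p_t^\phi}{1-\phi}.$$
By (6), the estimator $M^{1-\phi}(1+Y_t)$ then has $\mathbf E\,d^-\le1/(1-\phi)$ at each position. Hence, for every $D$,
$$\mathcal R\le\phi n\big[(1-\phi)\log M+C\big]. \tag{9}$$
This is the upper bound in part 2.

For part 1, put $H=DM^{1-\phi}/2$. By passing to subsequences, we may assume that $n/D$ is bounded or tends to infinity. If it is bounded, then $\Psi(n,H)\sim(1-\phi)n\log M$, and (9) suffices.

Otherwise, take $w=D/(2n)$ and $x=H/n$. Proposition 4.2 and parts 1 and 3 of Proposition 4.1 give
$$\mathcal R\le\phi\big(1+1/D+C\varepsilon^\phi+C\varepsilon^{1-\phi}\big)\Psi(n,H)+C\varepsilon^{-2}D\log(enM/D).$$
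Here $\Psi(n,H)=D\,\Psi(u,v)$, where $u=n/D$ and $v=M^{1-\phi}/2$ both tend to infinity. For any fixed $A$ we eventually have $\Psi(u,v)\ge A\log(\max(u,v)/A)$. Thus $\Psi(u,v)/\log(uv)\to\infty$, and the last term of the bound is $o(\Psi(n,H))$. We conclude by letting $\varepsilon\to0$.

*Upper bound in Theorem 1.4.* Take $w=D/(2n)$, $x=D^{1/a}/n$ and $A=e(4n/\delta)^{1/\phi}$, and use the estimator
$$\tilde\theta_t=\min\{\hat\theta_t,\,A(1+Y_t)\}.$$
By Lemma 2.1(2), with probability at least $1-\delta/4$ we have $A(1+Y_t)\ge\theta_t$ for all $t$. On this event,
$$\phi^{-1}K(\theta,\tilde\theta)\le\sum_{\text{interior}}d(\theta_t,\hat\theta_t)+\sum_{\text{marginal}}d^+\big(\theta_t,A(1+Y_t)\big)+\sum_{\text{marginal}}d^-(\theta_t,\hat\theta_t).$$
By Proposition 4.1(1) and (8), the first two sums have expectation at most $C(n\log(1+x)+D\log n)$. Markov's inequality bounds them by the same order with probability at least $1-\delta/2$.

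We claim that the third sum is at most $CD^{1/a}\log(1+1/x)$ with probability at least $1-\delta/4$. If $a=1$, this follows from Proposition 4.1(2) and Markov's inequality. If $a<1$, put $U_t=\theta_t/(1+Y_t^{(\ell)})$. By (5) and (6),
$$d^-(\theta_t,\hat\theta_t)\le U_t\log(1+1/x).$$
The maximum $Y_t^{(\ell)}$ involves at least $\ell$ counts from the segment of $t$, so Lemma 2.1(2) gives $\mathbf P(U_t\ge u)\le(e/u)^a$. Let $u_0=e(40rD/\delta)^{1/a}$. Then
$$\mathbf P\Big(\max_{\text{marginal}}U_t\ge u_0\Big)\le\frac\delta8,\qquad\mathbf E\sum_{\text{marginal}}\min(U_t,u_0)\le\frac{\delta u_0}{8(1-a)}.$$
So $\sum_{\text{marginal}}U_t\le u_0/(1-a)$ with probability at least $1-\delta/4$. Only finitely many values of $a$ occur for a given $\phi$, and the claim follows.

The resulting bound is $C(\Psi(n,D^{1/a})+D\log n)$. It has the required form, because $D\log n\le C\Psi(n,D)+D\log D$.

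### 4.2 Lower bounds

A *configuration* with parameters $(N,k,b,v)$, where $1\le k\le N$ and $v>0$, consists of $N$ disjoint sets of $b$ positions, called *sites*, and of vectors $\theta^S$ indexed by the sets $S$ of at most $k$ sites. The vector $\theta^S$ equals $v$ on the sites in $S$ and $0$ on the other sites. Outside the sites it does not depend on $S$. A site is *silent* if all its counts are zero. A site in $S$ is silent with probability
$$\alpha=(1+v)^{-\phi b}.$$

When $D\ge3$ and $D\ell^2\le n$, the two following configurations lie in $\Theta(D,\ell,v)$.

* **(I) Hidden segments.** Take $b=\ell$ and $k\le(D-1)/2$. Take $N=n$ if $\ell=1$, and $N=\lfloor n/\ell\rfloor-1$ otherwise. The sites are the first $N$ intervals of length $\ell$, and the remaining coordinates are zero. Then $N\ge D$ and $N\ge n/(2\ell)\ge\sqrt{nD}/2$.
* **(II) Uncertain change-points.** Take $b=1$ and $N=\lfloor D/3\rfloor$. Repeat $N$ times the pattern made of $\ell$ positions at level $v$, one site, and $\ell$ positions at level $0$. Complete the vector with zeros.

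For real $N\ge0$ and $z>0$, define
$$\Delta(N,z,v)=\min_{\tau>0}\{N\,d(0,\tau)+z\,d(v,\tau)\}.$$
This function is nondecreasing in $N$ and $z$, and homogeneous of degree one in $(N,z)$.

**Proposition 4.3.** We have
$$\Delta(N,z,v)=\Psi(N+z,zv)-zg(v)=\int_z^{N+z}\log(1+zv/s)\,ds. \tag{10}$$
If $z\le N$ and $v\ge v_0>0$, then $\Delta(N,z,v)\ge c(v_0)\Psi(N,zv)$. If $v\le1$, then $\Delta(N,z,v)\ge\frac12zv\log(1+N/z)$.

**Proposition 4.4.** Consider a configuration and any estimator $\hat\theta$.

1. Let $0\le j<k$ be an integer, let $\lambda>0$ satisfy $j+\lambda\alpha\le N$, and let $W$ be Poisson with mean $\lambda$. Then, for some $S$,
$$\mathbf E\,K(\theta^S,\hat\theta)\ge\phi b\,\mathbf P(W\le j)\,\Delta\Big(N-j-\lambda\alpha,\ \frac{\lambda\alpha(k-j)}{k-j+\lambda\alpha},\ v\Big).$$
2. Let $0<\varepsilon<1/8$, $k\le\varepsilon N/2$ and $1/\alpha\le1+\varepsilon k$. Then, for some $S$,
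$$\mathbf P\Big(K(\theta^S,\hat\theta)\ge\tfrac18\phi b\,\Delta(\varepsilon N,k\alpha,v)\Big)\ge1-8\varepsilon .$$

*Lower bound in Theorem 1.2.* In Proposition 4.4(1), take $j=\lfloor k/2\rfloor$ and $\lambda=k/4$. Then $\mathbf P(W\le j)\ge1/2$, and the first two arguments of $\Delta$ are at least $N/4$ and $k\alpha/6$. Hence
$$\mathcal R\ge\tfrac1{12}\phi b\,\Delta(N,k\alpha,v). \tag{11}$$
We apply (11) and Proposition 4.3 three times.

* If $\phi\ell<1$, use (I) with $k=\lfloor(D-1)/2\rfloor\ge D/4$ and $v=M$. Then $k\alpha v\ge DM^{1-a}/6$, so $\mathcal R\ge c\Psi(n,DM^{1-a})$.
* If $\phi\ell\ge1$, use (I) with the same $k$ and $v=1/(\phi\ell)$. Then $\alpha\ge1/e$, so $\mathcal R\ge cD\log(1+N/D)$. Since $N/D\ge\frac12\sqrt{n/D}$, this is at least $c\Psi(n,D)$.
* In both cases, use (II) with $k=N$ and $v=M$. This gives $\mathcal R\ge c\Psi(D,DM^{1-\phi})\ge cD\log M$.

*Lower bounds in Theorem 1.3.* We use (I) with $N=n$ and $v=M$. Fix $0<\varepsilon<1/2$.

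For part 1, take
$$k=\min\{\lfloor(D-1)/2\rfloor,\lfloor\varepsilon n\rfloor\},\qquad j=\lfloor(1-\varepsilon)k\rfloor,\qquad\lambda=(1-2\varepsilon)k.$$
Since $k\to\infty$ and $\alpha\to0$, we have $\mathbf P(W\le j)\to1$. The first argument of $\Delta$ is eventually at least $(1-\varepsilon)n$, and the second is some $z\sim(1-2\varepsilon)kM^{-\phi}$. As $zg(M)=o(D)$, formula (10) gives
$$\mathcal R\ge\phi\,(1-2\varepsilon-o(1))\,\Psi(n,kM^{1-\phi})-o(D).$$
Let $H=DM^{1-\phi}/2$, so that $\Psi(n,H)\ge cD$. If $k=\lfloor(D-1)/2\rfloor$, then $\Psi(n,kM^{1-\phi})\sim\Psi(n,H)$. Otherwise $\varepsilon n<D\le n$, and both quantities are equivalent to $(1-\phi)n\log M$. We conclude by letting $\varepsilon\to0$.

For part 2, take $k=1$, $j=0$ and $\lambda=\varepsilon$. With $z=\varepsilon\alpha/(1+\varepsilon\alpha)$, the integral in (10) gives
$$\mathcal R\ge\phi e^{-\varepsilon}(n-\varepsilon\alpha)\log(1+zM/n).$$
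Now $\log(zM/n)=(1-\phi)\log M-\log n+O_\varepsilon(1)$, and we again let $\varepsilon\to0$.

*Lower bound in Theorem 1.4.* Fix $\varepsilon>0$ with $1-8\varepsilon>\delta$, and take $n_0=16/\varepsilon^2$. In configuration (I) we then have $N\ge2/\varepsilon$. The integer
$$k=\min\{\lfloor(D-1)/2\rfloor,\lfloor\varepsilon N/2\rfloor\}$$
is at least $\max(1,\varepsilon D/4)$. We apply Propositions 4.4(2) and 4.3.

* If $\phi\ell<1$, take $1+v=(1+\varepsilon k)^{1/a}$. Then $v\ge(\varepsilon k)^{1/a}$ and $1/2\le k\alpha\le\varepsilon N$. Hence $\mathcal Q_\delta\ge c\Psi(n,D^{1/a})$.
* If $\phi\ell\ge1$, take $v=\varepsilon/(2\phi\ell)$, so that $1/\alpha\le1+\varepsilon$. Hence $\mathcal Q_\delta\ge cD\log(1+\varepsilon N/D)\ge c\Psi(n,D)$.

It remains to obtain the term $D\log D$. If $\lfloor D/3\rfloor<2/\varepsilon$, this term is bounded and is absorbed by the previous ones. Otherwise, use (II) with $k=\lfloor\varepsilon N/2\rfloor$ and $1+v=(1+\varepsilon k)^{1/\phi}$. As in the first case above,
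$$\mathcal Q_\delta\ge c\Psi(D,D^{1/\phi})\ge cD\log D.$$
This completes the proofs of the three theorems. $\square$

## 5. Appendices

### 5.1 Proof of Proposition 4.1

**Part 1.** Let $t$ be interior. Condition on $Q_t$ and write $\kappa_t=\mathrm{KL}(G_{\theta_t}\|Q_t)$. The counts $Y_u$ with $|u-t|<r$ remain independent, and they all have parameter $\theta_t$. We have
$$d^+(\theta_t,\hat\theta_t)\le\sum_{|u-t|<r}d^+(\theta_t,T_t^w(Y_u))+\sum_{|u-t|<\ell}d^+(\theta_t,T_t^x(Y_u)).$$
Each term is a nondecreasing function of $Y_u$. By Lemma 2.1(1) and (4), the conditional expectation is at most
$$(2r-1)(\kappa_t+w)+(2\ell-1)(\kappa_t+\log(1+x)).$$

On the other side, $d^-(\theta_t,\hat\theta_t)\le d^-(\theta_t,T_t^w(Y_t^{(r)}))$, which is a nonincreasing function of $Y_t^{(r)}$. By Lemma 2.1(4) and (4), its conditional expectation is at most $4(\kappa_t+w)$. We sum over $t$ and apply Lemma 2.3.

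**Part 2.** The position $t$ belongs to an interval of length $\ell$ contained in its segment. The maximum $X^*$ of the counts in this interval is independent of $Q_t$ and is at most $Y_t^{(\ell)}$. By (6),
$$d^-(\theta_t,\hat\theta_t)\le\theta_t\log\big(1+1/T_t^x(X^*)\big).$$
We apply Lemma 2.1(3), then (3), and finally $\theta_tp_t^a\le\theta_t^{1-a}$.

**Part 3.** For $t\in B_j$, put $Z=Z_{j-2}$ if $j\ge3$, and $Z=0$ otherwise. The second term of (1), or the uniform initial law, gives
$$Q_t(y)\ge\frac{w(Z+1)}{(y+Z+1)(y+Z+2)}\ge\frac w{(y+Z+2)^2}.$$
Since $\hat\theta_t\le T_t^x(Y_t^{(r)})$, (6) and Lemma 2.2 yield
$$d^+(\theta_t,\hat\theta_t)\le\log\frac{1+x}w+2\log\big(Y_t^{(r)}+Z+2\big).$$
We conclude by Jensen's inequality, using $\mathbf E(Y_t^{(r)}+Z)\le3r\phi M\le6M$. $\square$

### 5.2 Proof of Proposition 4.2

Call $t$ *high* if $\theta_t>\varepsilon M$, and put $\beta=M^{1-\phi}\log(1+1/x)$. We divide the marginal positions into three groups.

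A position that is not high contributes at most $\varepsilon^{1-\phi}\beta$, by Proposition 4.1(2).

A high position with no high neighbour contributes at most $\beta$. Such a position forms a segment by itself, and any two of them are separated by another segment. There are therefore at most $(D+1)/2$ of them.

Finally, let $t$ be high with a high neighbour $u$. The event $E=\{1+Y_u\le\varepsilon^2M\}$ is independent of $(Y_t,Q_t)$. By Lemma 2.1(2), its probability is at most $(e\varepsilon)^\phi$. The bound in Proposition 4.1(2) used only $\hat\theta_t\ge T_t^x(Y_t)$, so
$$\mathbf E\big[d^-(\theta_t,\hat\theta_t)\mathbf 1_E\big]\le(e\varepsilon)^\phi\beta.$$
Outside $E$ we use $\hat\theta_t\ge T_t^w(Y_u)$, which holds because $r\ge2$. By (5) and (6),
$$d^-(\theta_t,\hat\theta_t)\le\varepsilon^{-2}\log(1+1/w)\le2\varepsilon^{-2}\log(1/w).$$

The first and third groups together contain at most $5rD$ positions, and the result follows. $\square$

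### 5.3 Proof of Proposition 4.3

The quantity to be minimized is
$$(N+z)\log(1+\tau)+zv\log(1+1/\tau)-zg(v),$$
which gives the first equality in (10). The second follows from $zg(v)=\Psi(z,zv)$ and $\partial_s\Psi(s,H)=\log(1+H/s)$.

If $z\le N$, restricting the integral to $[z,2z]$ gives $\Delta\ge z\log(1+v/2)$. For $v\ge v_0$ this is at least $c'(v_0)\,zg(v)$. Hence
$$\Psi(N,zv)\le\Delta+zg(v)\le(1+1/c'(v_0))\,\Delta.$$
If $v\le1$, we use $\log(1+zv/s)\ge zv/(2s)$ in the integral. $\square$

### 5.4 Proof of Proposition 4.4

In both parts we draw $S$ at random, uniformly given its size. Let $V\subset S$ be the set of sites that are not silent, and let $X=|S\setminus V|$. Given $V$, the law of the data does not depend on $S$. Given the data and $X$, the set $S\setminus V$ is therefore uniform among the sets of $X$ silent sites.

**Part 1.** Let $|S|$ have the law of $W$ conditioned on $W\le k$. Given the data, $X$ then has the law of a Poisson variable $W'$ with mean $\lambda\alpha$, conditioned on $W'\le q$, where $q=k-|V|$. For $q\ge1$, its mean is
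$$z=\lambda\alpha\,\frac{\mathbf P(W'\le q-1)}{\mathbf P(W'\le q)}.$$
Since $\mathbf P(W'=q)\le(\lambda\alpha/q)\,\mathbf P(W'\le q-1)$, we get
$$\frac{\lambda\alpha q}{q+\lambda\alpha}\le z\le\lambda\alpha .$$

Each silent site belongs to $S$ with the same posterior probability $z/(N-|V|)$. Whatever the estimates, the posterior expected loss on the silent sites is thus at least
$$\phi b\,\Delta(N-|V|-z,\,z,\,v).$$
The event $\{|V|\le j\}$ has probability at least $\mathbf P(|S|\le j)\ge\mathbf P(W\le j)$. On this event we use the monotonicity of $\Delta$. This bounds the average risk over $S$, and hence the risk for some $S$.

**Part 2.** Let $|S|=k$. Then $X$ is binomial with parameters $(k,\alpha)$, and Chebyshev's inequality gives
$$\mathbf P(X<k\alpha/2)\le\frac{4(1-\alpha)}{k\alpha}\le4\varepsilon .$$
By continuity, there is $\tau\in(0,v)$ such that $\varepsilon N\,d(0,\tau)=k\alpha\,d(v,\tau)$. Call this common value $\Delta_0$. Then $2\Delta_0\ge\Delta(\varepsilon N,k\alpha,v)$. Condition on the data, and call a position *raised* if it lies in a silent site and $\hat\theta_t>\tau$.

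Suppose that at least $\varepsilon Nb$ positions are raised. At most $kb\le\varepsilon Nb/2$ of them lie in sites of $S$. The others have $\theta^S_t=0$, so $K(\theta^S,\hat\theta)\ge\phi b\Delta_0/2$.

Otherwise, the raised positions make up a fraction at most $\varepsilon N/(N-k)\le2\varepsilon$ of the positions in silent sites. By Markov's inequality, with conditional probability at least $1-4\varepsilon$, at most half of the $Xb$ positions of $S\setminus V$ are raised. Each of the others contributes at least $\phi\,d(v,\tau)$ to the loss. If in addition $X\ge k\alpha/2$, then $K(\theta^S,\hat\theta)\ge\phi b\Delta_0/4$.

So $K(\theta^S,\hat\theta)\ge\phi b\Delta_0/4$ with probability at least $1-8\varepsilon$ on average over $S$, and hence for some $S$. $\square$
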